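\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\title{Bernstein's inequality with the exact variance\\ for U-statistics with data-dependent designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many averages of kernel evaluations the subsamples are chosen by looking at the data, as with nearest neighbours or sequential sampling. We prove Bernstein's inequality for all such statistics with bounded kernels whose selection rules satisfy one stability condition. The Gaussian term contains the exact variance with the sharp constant. Up to a power of $\ln n$, the scale term is the largest fraction of subsamples which can share an observation, and this order is optimal. The observations need only be independent, and the subsamples may have any size. A central limit theorem and a matching lower bound for moderate deviations come with the inequality. For the $k$-nearest neighbour classifier it turns the mean square bound of Devroye and Wagner on the deleted estimate into an exponential bound.
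\end{abstract}

\section{Introduction}

Let $\bX=(X_1,\dots,X_n)$ be independent observations in a measurable space $\cX$. An incomplete U-statistic \cite{Blom} is an average
\[
U(\bX)=\frac1M\sum_{i=1}^M K\big(\bX^{W_i}\big),
\]
where $K$ is a kernel and $\bX^{W_i}$ is the subsample indexed by $W_i\subset\{1,\dots,n\}$. The sequence $(W_1,\dots,W_M)$ is the \emph{design}. Maurer \cite{Maurer22} asked which designs admit exponential bounds that hold at every sample size and agree with the central limit theorem. He proved such bounds for designs which are fixed, or drawn independently of the sample. He also noted that a design from the literature which uses the observed values comes with no guarantee of this kind.

Data-dependent designs are common. The set $W_i$ may consist of $i$ and the indices of the $k$ nearest neighbours of $X_i$. It may list the observations in some region, or those requested by a sequential procedure. A single kernel evaluation then depends on all $n$ observations, since those left out also influence the selection. Moreover the evaluations can be negatively correlated, so that their individual variances say little about the variance of $U$.

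We show that one number nevertheless controls the statistic. Call a selection rule \emph{stable} if its choice is unchanged when unselected observations are replaced by values none of which, taken alone, would be selected. Suppose that all rules in the design are stable, and that no observation ever belongs to more than a fraction $C\ge 1/n$ of the subsamples. Then for $\delta\le1/e$, with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
U-\E U\le\sqrt{2\Var(U)\ln(1/\delta)}+c\,C\ln^4 n\,\ln(1/\delta),
\end{equation}
where $c$ is a universal constant. For $M$ disjoint fixed subsamples $C=1/M$, and apart from the factor $c\ln^4n$ this is Bernstein's inequality for independent summands. We also show that $U$ is approximately normal as soon as its standard deviation is much larger than $C\ln^5n$.

Kernels take values in $[-1,1]$ unless something else is said. Section~\ref{sec:prelim} fixes the notation and reviews earlier work. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

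\section{Preliminaries}\label{sec:prelim}

We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$ and $H_N=\sum_{l=1}^N1/l$, with $H_0=0$. The law of $\bX$ is a product measure $\mu=\mu_1\otimes\dots\otimes\mu_n$ whose factors may differ. The vector $S^j_y\bx$ is $\bx$ with its $j$-th coordinate replaced by $y$. All maps are assumed jointly measurable in their arguments. The $L^2$ norm is $\|\cdot\|$, and $\cN$ is a standard normal variable independent of everything else. The Wasserstein distance $d_W(Y,Y')$ is the supremum of $|\E h(Y)-\E h(Y')|$ over $1$-Lipschitz functions $h$. The letter $c$ denotes universal constants which may change from line to line.

For a bounded $f:\cX^n\to\R$ define functions on $\cX$ by
\begin{equation}\label{eq:gw}
g_j(y)=\E f(S^j_y\bX)-\E f(\bX),\qquad
w_j(y)=\Var f(S^j_y\bX)-\Var f(\bX)+\|g_j\|^2 .
\end{equation}
Both are centered under $\mu_j$. They describe how the mean and the variance of $f$ respond to the observation of $X_j$. By orthogonality $\sum_j\|g_j\|^2\le\Var f(\bX)$.

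\subsection{A brief history}

For a fixed design let $C$ be the largest fraction of the sets $W_i$ containing a common index. A complete U-statistic of degree $m$ has $C=m/n$. Hoeffding's inequality for that case \cite{Hoeffding} extends to every fixed design through Finner's version of H\"older's inequality \cite{Finner}; see also Gavinsky, Lovett, Saks and Srinivasan \cite{GLSS}.

\begin{theorem}\label{thm:finner}
For a fixed design and $t>0$, $\Pr\{U-\E U>t\}\le\exp(-t^2/(2C))$.
\end{theorem}

Refinements using the variance of the kernel are available, recently also for arbitrary sampling graphs \cite{Ke}, but that variance is not the one in the central limit theorem. For complete statistics Arcones \cite{Arcones} obtained the correct Gaussian term, with a scale term growing like $m^m$. Maurer \cite{Maurer19} reduced the growth to $m^2$, and Minsker \cite{Minsker} and Minsker and Yao \cite{MinskerYao} studied kernels of growing degree. For incomplete statistics the main result of \cite{Maurer22} implies the following.

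\begin{theorem}\label{thm:maurer}
Let the sample be iid, the kernel symmetric and the design fixed. Let $R_{jl}$ count the sets containing both $j$ and $l$, and put $B=M^{-2}\sum_{j\ne l}R_{jl}^2$. For $0<\delta\le1/e$, with probability at least $1-\delta$,
\[
U-\E U\le\sqrt{2\Var(U)\ln(1/\delta)}+\big(5\sqrt B+4C/3\big)\ln(1/\delta).
\]
\end{theorem}

For the complete design $\sqrt B$ is of order $mC$.

Much less is known when the design depends on the data. The bounded difference inequality applies to the designs considered here, with a variance proxy of order $nC^2$. For subsamples of size $m$ this is at least $m$ times the proxy in Theorem~\ref{thm:finner}. Sequential designs appear in complexity theory as decision forests. Beck, Impagliazzo and Lovett \cite{BIL} proved large deviation bounds for them, and related bounds are given in \cite{AGMS}. These assume only a bound on the expected overlap, lose powers of the subsample size, and do not involve the variance.

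The most studied case is that of nearest neighbours in $\R^d$. Normal approximation goes back to Bickel and Breiman \cite{BickelBreiman}. The theory of stabilizing functionals gives good rates under assumptions on the distribution \cite{LSY}. Chatterjee \cite{Chatterjee} proved a distribution-free bound. For bounded kernels and fixed $d$, and with $s^2=n\Var(U)$, it is of order
\begin{equation}\label{eq:chatterjee}
\frac{k^4}{s^2\sqrt n}+\frac{k^3}{s^3\sqrt n}.
\end{equation}

Now let $L_n$ be the conditional error probability of the $k$-nearest neighbour classifier, and $\hat L_n$ its deleted (leave-one-out) estimate. The following is due to Devroye and Wagner \cite{DW}.

\begin{theorem}\label{thm:DW}
For an iid sample with two classes, odd $k<n$ and covariates with a density,
\[
\E(\hat L_n-L_n)^2\le\frac1n\Big(1+\frac{24\sqrt k}{\sqrt{2\pi}}\Big)\le\frac{11\sqrt k}{n}.
\]
\end{theorem}

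The exponential bounds are much weaker than this. Those for $\hat L_n$ in \cite[Theorem 24.4]{DGL} and in Celisse and Mary-Huard \cite{CMH} have a variance proxy of order $k^2/n$, multiplied by a constant exponential in $d$.

\section{Results}\label{sec:results}

We first say how a subsample may depend on the data.

\begin{definition}\label{def:stable}
A \emph{rule} is a map $W$ from $\cX^n$ to the subsets of $[n]$. The \emph{cell} of $\bx$ is $A(\bx)=\prod_{j=1}^nA_j(\bx)$, where
\[
A_j(\bx)=\begin{cases}\{x_j\}&\text{if }j\in W(\bx),\\[2pt]
\{y\in\cX:\ j\notin W(S^j_y\bx)\}&\text{if }j\notin W(\bx).\end{cases}
\]
The rule is \emph{stable} if it is constant on every cell. A \emph{kernel} for $W$ is a function $K:\cX^n\to[-1,1]$ which is constant on every cell.
\end{definition}

For a stable rule, every $[-1,1]$-valued function of the selected indices and the selected observations is a kernel. The following rules are stable.
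\begin{itemize}
\item Any fixed subset of $[n]$.
\item The indices of the observations in a given subset of $\cX$.
\item The $k$ nearest neighbours of a given point, or an observation together with its $k$ nearest neighbours, with ties broken by a fixed order of the indices.
\item The indices read by a sequential procedure, which uses the values seen so far to decide whether to stop and which index to read next. Here $A_j(\bx)=\cX$ for every unread $j$.
\end{itemize}
Stability is a product space form of a familiar idea. It is close to the stopping sets of stochastic geometry \cite{Zuyev} and to the locality axiom of violator spaces \cite{GMRS}.

\begin{definition}\label{def:design}
A \emph{stable design} is a family $(W_i)_{i\in I}$ of stable rules, indexed by a probability space $(I,\pi)$. It has \emph{load at most $C$} if
\[
\pi\{i:\ j\in W_i(\bx)\}\le C\qquad\text{for all }\bx\in\cX^n\text{ and }j\in[n].
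\]
Given a kernel $K_i$ for each $W_i$ we write
\[
U(\bx)=\int K_i(\bx)\,d\pi(i),\qquad\theta=\E U(\bX),\qquad\sigma^2=\Var U(\bX).
\]
\end{definition}

The usual case is the uniform measure on $I=[M]$. If no subsample is empty, then necessarily $C\ge1/n$. Here is the main result.

\begin{theorem}\label{thm:main}
For a stable design with load at most $C$, where $C\ge1/n$, and for $0<\delta\le1/e$, with probability at least $1-\delta$,
\[
U(\bX)-\theta\le\sqrt{2\sigma^2\ln(1/\delta)}+c\,C\ln^4n\,\ln(1/\delta).
\]
The same bound holds for $\theta-U(\bX)$.
\end{theorem}

The next theorem shows that the Gaussian term is exact, for every design and all kernels, in the range where it dominates.

\begin{theorem}\label{thm:clt}
Under the same assumptions, if $\sigma>0$, then
\[
d_W\Big(\frac{U(\bX)-\theta}{\sigma},\,\cN\Big)\le\frac{c\,C\ln^5n}{\sigma}.
\]
For a sequence of such statistics indexed by $n$, and numbers $t_n\to\infty$ with $t_nC\ln^4n/\sigma\to0$,
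\[
\ln\Pr\{U(\bX)-\theta>t_n\sigma\}=-(1+o(1))\,t_n^2/2 .
\]
\end{theorem}

When the variance is unknown one can substitute the following bound. Together with Theorem~\ref{thm:main} it extends Theorem~\ref{thm:finner} to stable designs, up to logarithmic factors.

\begin{theorem}\label{thm:var}
For a stable design with load at most $C$,
\[
\sigma^2\le2CH_n\int\Var K_i(\bX)\,d\pi(i).
\]
\end{theorem}

\textbf{Remarks.} 1. The dependence on $C$ is optimal, as $M=1/C$ disjoint fixed subsamples show. For instance, indicator kernels with mean $1/M$ give $\sigma\sim C$ and a Poisson limit. The power of the logarithm and the constant have not been optimized, and the constant given by the proof is large. We do not know whether the logarithms can be removed.

2. Some condition like stability is needed. Let the $X_j$ be uniform signs, $n$ even and $K(x,x')=xx'$. Let the design be a perfect matching which joins equal signs as often as possible if $\prod_jX_j=1$, and unequal signs as often as possible otherwise. The load is $2/n$, but $U$ converges in distribution to a uniform sign. Rules which select by rank, as in the designs of Kong and Zheng \cite{KongZheng}, are in general not stable and are not covered.

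3. For the complete U-statistic the scale term is of order $(m/n)\ln^4n$, against $m^2/n$ in Theorem~\ref{thm:maurer}. If $M\ge3(n/m)\ln(n/\delta')$ sets of size $m$ are drawn uniformly at random, Chernoff's bound gives $C\le2m/n$ with probability at least $1-\delta'$. The scale term is then that of the complete statistic, and the remaining cost of incompleteness is in $\sigma^2$.

\medskip

Our first application is to nearest neighbours. Let $X_j=(Z_j,Y_j)$, with $Z_j\in\R^d$ and an arbitrary mark $Y_j$, and let $1\le k<n$. For $i\in[n]$ let $W_i$ consist of $i$ and the $k$ indices $j\ne i$ with the smallest distances $|Z_j-Z_i|$. Ties are resolved in favour of smaller $(j-i)\bmod n$. Let $\gamma_d$ be the least number of cones partitioning $\R^d\setminus\{0\}$ such that two vectors in the same cone always make an angle less than $60^\circ$.

\begin{corollary}\label{cor:nn}
Let $U=\frac1n\sum_{i=1}^nK_i$, where $K_i\in[-1,1]$ is any function of $X_i$ and its $k$ nearest neighbours. Then Theorems~\ref{thm:main}, \ref{thm:clt} and~\ref{thm:var} hold with $C=2\gamma_dk/n$, whatever the distributions of the independent observations.
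\end{corollary}

In the notation of \eqref{eq:chatterjee} the distance to the normal law is at most $c\gamma_dk\ln^5n/(s\sqrt n)$. For fixed $d$ and $s\asymp1$ this enlarges the range of the central limit theorem from $k=o(n^{1/8})$ to $k=o(\sqrt n/\ln^5n)$. For $s^2\asymp k$ it permits $k=o(n/\ln^{10}n)$.

In the second application the exact variance matters, because it is smaller than the bound of Theorem~\ref{thm:var} and does not depend on the dimension.

\begin{corollary}\label{cor:loo}
In the setting of Theorem~\ref{thm:DW} let $v_n=\E(\hat L_n-L_n)^2$, so that $v_n\le11\sqrt k/n$. For $0<\delta\le1/e$, with probability at least $1-3\delta$,
\[
|\hat L_n-L_n|\le\sqrt{v_n\big(1+2\ln(1/\delta)\big)}+\frac{c\,\gamma_d\,k\ln^5n}{n}\,\ln(1/\delta).
\]
\end{corollary}

The variance proxy is now of order $\sqrt k/n$, and the dimension enters only the second term.

\section{Proofs}\label{sec:proofs}

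The main step is Proposition~\ref{prop:key}, which bounds the response of the variance of $U$ to the observation of one coordinate. We first prove Theorem~\ref{thm:var}. Because it holds for all product measures, it can be applied along a curve of them. There it shows that the variance, as a function on the curve, is well approximated by bounded analytic functions, and this bounds its derivative. The tail bounds then follow by induction on the number of coordinates.

For the inductions we say that a product measure has \emph{$N$ free coordinates} if all factors outside a specified set of $N$ indices are point masses. Replacing a free factor by a point mass leaves $N-1$ free coordinates.

\subsection{Stable designs}

\begin{lemma}\label{lem:cells}
(i) For a stable rule, $\bx'\in A(\bx)$ implies $A(\bx')=A(\bx)$. So the cells partition $\cX^n$.

(ii) For a stable design with load at most $C$, $|U(\bx)-U(S^j_y\bx)|\le4C$ for all $\bx$, $j$ and $y$.
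\end{lemma}

\begin{proof}
(i) We have $W(\bx')=W(\bx)$, and the two points agree on this set. If $j\notin W(\bx)$ and $y\in A_j(\bx)$, then $S^j_y\bx'\in A(\bx)$, so $j\notin W(S^j_y\bx')$ and $y\in A_j(\bx')$. Hence $A(\bx)\subset A(\bx')$. In particular $\bx\in A(\bx')$, and the same argument gives the other inclusion.

(ii) If $j\notin W_i(\bx)\cup W_i(S^j_y\bx)$, both points lie in one cell of $W_i$ and $K_i$ does not change. The remaining $i$ have measure at most $2C$.
\end{proof}

The next lemma is modelled on the bounds for the linear part of a decision tree due to O'Donnell and Servedio \cite{OS} and Schramm and Steif \cite{SS}. Here and in the proof of Theorem~\ref{thm:var} the kernels need only be uniformly bounded. Put $\kappa(\mu)=\int\E K_i(\bX)^2\,d\pi(i)$.

\begin{lemma}\label{lem:linear}
For a stable design with load at most $C$ and any product measure $\mu$, the functions \eqref{eq:gw} of $f=U$ satisfy $\sum_j\|g_j\|^2\le2C\kappa(\mu)$.
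\end{lemma}

\begin{proof}
Consider one stable rule $W$ with kernel $K$. Put $\bar g_j(\bx)=g_j(x_j)$ if $j\in W(\bx)$. Otherwise let $\bar g_j(\bx)$ be the $\mu_j$-average of $g_j$ over $A_j(\bx)$, or $0$ if that set is null. By Lemma~\ref{lem:cells}, $\bar g_j$ is constant on cells.

Fix all coordinates but the $j$-th, and let $T=\{y:j\notin W(S^j_y\bx)\}$. The points $S^j_y\bx$ with $y\in T$ lie in one cell. The difference $g_j(y)-\bar g_j(S^j_y\bx)$ vanishes outside $T$ and has integral zero over $T$. Therefore
\[
\E\big[F(\bX)\,\big(g_j(X_j)-\bar g_j(\bX)\big)\big]=0
\]
for every bounded $F$ which is constant on cells, and for every bounded $F$ which does not depend on $x_j$. For $j\ne l$ these two facts give
\[
\E[\bar g_j\bar g_l]=\E[g_j(X_j)\bar g_l]=\E[g_j(X_j)g_l(X_l)]=0 .
\]
It follows that
\begin{equation}\label{eq:onerule}
\E\Big[K\sum_jg_j(X_j)\Big]=\E\Big[K\sum_j\bar g_j\Big]\le\|K\|\Big(\sum_j\|\bar g_j\|^2\Big)^{1/2}.
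\end{equation}
Since $g_j$ is centered, $(\int_Tg_j\,d\mu_j)^2\le\mu_j(T)\mu_j(T^c)\|g_j\|^2$. So the integral of $\bar g_j^2$ over the $j$-th coordinate is at most $\int_{T^c}g_j^2\,d\mu_j+\mu_j(T^c)\|g_j\|^2$. Hence
\[
\|\bar g_j\|^2\le\E\big[1\{j\in W(\bX)\}\big(g_j(X_j)^2+\|g_j\|^2\big)\big].
\]
With $W=W_i$, the $\pi$-average of the right side is at most $2C\|g_j\|^2$. Average \eqref{eq:onerule} over $i$ and use the Cauchy--Schwarz inequality to get
\[
\sum_j\|g_j\|^2=\E\Big[U\sum_jg_j(X_j)\Big]\le\Big(2C\kappa(\mu)\sum_j\|g_j\|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We show that $\Var U\le2CH_N\kappa(\mu)$ if $\mu$ has $N$ free coordinates. This is clear for $N=0$. For $N\ge1$, Lemma~\ref{lem:linear} provides a free $j$ with $\|g_j\|^2\le2C\kappa(\mu)/N$. Apply the induction hypothesis with $\mu_j$ replaced by the point mass at $y$, and integrate over $y$. Since $\kappa$ is linear in $\mu$,
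\[
\Var U=\|g_j\|^2+\int\Var U(S^j_y\bX)\,d\mu_j(y)\le2C\kappa(\mu)\Big(\frac1N+H_{N-1}\Big).
\]
The theorem follows on replacing $K_i$ by $K_i-\E K_i$.
\end{proof}

\subsection{Approximation by analytic functions}

The following lemma combines two classical devices. One is Bernstein's dyadic argument, which deduces smoothness from good approximation \cite{Zygmund}. The other is Glaeser's bound on the derivative of a nonnegative function \cite{Glaeser}.

\begin{lemma}\label{lem:analytic}
Let $J\ge1$ be an integer, $r_l=2^{-l}$ and $f:\R\to[0,1]$. Suppose that $f_0,\dots,f_J$ are entire functions, nonnegative on $\R$, such that $f_J=f$ on $\R$ and
\[
|f_l(z)|\le6\ \text{ for }|\operatorname{Im}z|\le r_l,\qquad\big|\sqrt{f_l}-\sqrt f\big|\le r_l\ \text{ on }\R .
\]
Then $|f'|\le10^4J^3\sqrt{f+4^{-J}}$ on $\R$.
\end{lemma}

\begin{proof}
Let $s=\sqrt{f+r_J^2}$ and $\Lambda=\max\{8,\sup_\R|s'|\}$. This is finite, by Cauchy's estimate for $f_J'$. As $f'=2ss'$, it suffices to show $\Lambda\le5000J^3$.

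The function $f_{-1}=0$ satisfies the hypotheses with $r_{-1}=2$. Put $h_l=f_l-f_{l-1}$ for $0\le l\le J$, and let $z\in\R$. On the interval $[z-r_l,z+r_l]$,
\[
|h_l|\le3r_l\big(2\sqrt f+3r_l\big)\le15\,r_l\big(s(z)+\Lambda r_l\big).
\]
On the complex disc of radius $r_l$ about $z$ we have $|h_l|\le12$. Let $p$ be the Taylor polynomial of $h_l$ at $z$ of degree $2J$. By Cauchy's estimates, $|h_l-p|\le12\cdot4^{-J}\le12r_l^2$ on the disc of half that radius. So $\varphi\mapsto p(z+\frac12r_l\sin\varphi)$ is a trigonometric polynomial of degree at most $2J$, bounded by $27r_l(s(z)+\Lambda r_l)$. By Bernstein's inequality for trigonometric polynomials, each differentiation multiplies the supremum norm by at most $2J$. Evaluating the first two derivatives at $\varphi=0$ gives, for all $z\in\R$,
\begin{equation}\label{eq:derivs}
|h_l'(z)|\le108J\big(s(z)+\Lambda r_l\big),\qquad|h_l''(z)|\le432J^2\Big(\frac{s(z)}{r_l}+\Lambda\Big).
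\end{equation}

Now fix $z$ and put $s_0=s(z)$ and $\rho=4s_0/\Lambda$. Let $q$ be the largest $l\in\{0,\dots,J\}$ with $r_l\ge\rho$, or $q=-1$ if there is none. Then $f=f_q+\sum_{l>q}h_l$. For $l>q$ we have $\Lambda r_l\le4s_0$, so
\[
\sum_{l>q}|h_l'(z)|\le540J(J+1)s_0 .
\]
On $[z-\rho,z+\rho]$ we have $s\le5s_0$. Since $f_q=\sum_{0\le l\le q}h_l$, the second bound in \eqref{eq:derivs} gives $|f_q''|\le432J^2(J+1)\cdot9s_0/\rho$ on this interval. Also $f_q(z)\le4s_0^2$. Indeed this is clear if $q=J$, and otherwise $r_q<2\rho\le s_0$ and $\sqrt{f_q(z)}\le s_0+r_q$. Because $f_q(z\pm\rho)\ge0$, Taylor's formula yields
\[
|f_q'(z)|\le\frac{f_q(z)}\rho+\frac\rho2\sup_{[z-\rho,z+\rho]}|f_q''|\le\Lambda s_0+1944J^2(J+1)s_0 .
\]
Altogether $|f'(z)|\le(\Lambda+5000J^3)s_0$, that is, $|s'(z)|\le\Lambda/2+2500J^3$. Taking the supremum over $z$ gives $\Lambda\le5000J^3$.
\end{proof}

\subsection{The sensitivity of the variance}

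\begin{proposition}\label{prop:key}
For a stable design with load at most $C$, where $C\ge1/n$, and for every product measure, the functions \eqref{eq:gw} of $f=U$ satisfy
\[
\sum_j\|w_j\|^2\le c\,C^2\ln^7n\,\big(\sigma^2+n^{-2}\big).
\]
\end{proposition}

\begin{proof}
Let $u_j(y)=\E(U(S^j_y\bX)-\theta)^2-\sigma^2$ and $G^2=\sum_j\|u_j\|^2$. Then $w_j=u_j-(g_j^2-\|g_j\|^2)$. By Lemma~\ref{lem:cells}, $|g_j|\le4C$, so $(\sum_j\|w_j\|^2)^{1/2}\le G+4C\sigma$. It remains to prove
\begin{equation}\label{eq:G}
G\le c\,C\ln^{7/2}n\,\sqrt{\sigma^2+n^{-2}}.
\end{equation}
As $C\ge1/n$, we may assume $G\ge n^{-2}$. The functions $a_j=u_j/G$ are centered, their oscillation is at most $4n^2$, and
\[
\sum_j\|a_j\|^2=1,\qquad\E\Big[(U-\theta)^2\sum_ja_j(X_j)\Big]=G .
\]

\emph{Step 1: doubling the sample.} Let $\tilde\cX=\cX\times\cX\times\{-1,1\}$. A point $\xi\in\tilde\cX^n$ has coordinates $\xi_j=(x_j^+,x_j^-,\epsilon_j)$. It determines $\bx=\bx(\xi)\in\cX^n$, where $x_j$ is $x_j^+$ or $x_j^-$ according to the sign $\epsilon_j$. Functions of $\bx$ are thereby functions of $\xi$. For a stable rule $W$ define
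\[
\tilde W(\xi)=\big\{j:\ j\in W(S^j_{x_j^+}\bx)\cup W(S^j_{x_j^-}\bx)\big\}
=W(\bx)\cup\big\{j\notin W(\bx):\{x_j^+,x_j^-\}\not\subset A_j(\bx)\big\}.
\]
For $j\notin\tilde W(\xi)$, the $j$-th factor of the cell of $\xi$ is $A_j(\bx)\times A_j(\bx)\times\{-1,1\}$. If $\xi'$ is in this cell, then $\bx(\xi')\in A(\bx)$. So $W$ and all the $A_j$ agree at $\bx$ and $\bx(\xi')$, and the second formula shows $\tilde W(\xi')=\tilde W(\xi)$. Thus $\tilde W$ is stable, and a kernel for $W$ is a kernel for $\tilde W$. By the first formula, the design $(\tilde W_i)$ has load at most $2C$.

\emph{Step 2: a curve of product measures.} Put $\alpha_j=a_j(x_j^+)-a_j(x_j^-)$. For $z\in\R$ let $P_z$ be the product measure on $\tilde\cX^n$ under which $(x_j^+,x_j^-)$ has law $\mu_j\otimes\mu_j$ and, given this pair, $\epsilon_j=\pm1$ has probability
\[
p_j(\pm1)=\frac{1\pm\sin(z\alpha_j)}2 .
\]
Let $V(z)\in[0,1]$ be the variance of $U$ under $P_z$. Under $P_0$ the point $\bx$ has law $\mu$, so $V(0)=\sigma^2$. Differentiating $V(z)=\E_z(U-\theta)^2-(\E_zU-\theta)^2$ gives
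\[
V'(0)=\E_0\Big[(U-\theta)^2\sum_j\epsilon_j\alpha_j\Big]=G .
\]
For the last equality note that $\epsilon_j\alpha_j=a_j(x_j)-a_j(x_j')$, where the unused member $x_j'$ of the pair is independent of $\bx$ under $P_0$.

\emph{Step 3: truncation.} The function $e_i(\xi)=\sum_{j\in\tilde W_i(\xi)}\alpha_j^2$ is constant on the cells of $\tilde W_i$. For $\tau>0$ define
\[
K_i^\tau=K_i\,1\{e_i\le\tau^{-2}\},\qquad U^\tau=\int K_i^\tau\,d\pi(i),\qquad V_\tau(z)=\E_z(U^\tau)^2-(\E_zU^\tau)^2 .
\]
The load bound gives $\int e_i\,d\pi\le2C\sum_j\alpha_j^2$, and $\E_z\sum_j\alpha_j^2=2$ for every real $z$. By Markov's inequality,
\[
\int\E_z(K_i-K_i^\tau)^2\,d\pi(i)\le4C\tau^2 .
\]
Apply Theorem~\ref{thm:var} to the design $(\tilde W_i)$, the kernels $K_i-K_i^\tau$ and the measure $P_z$. It shows that $U-U^\tau$ has variance at most $16C^2H_n\tau^2$. Consequently
\begin{equation}\label{eq:approx}
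\big|\sqrt{V_\tau(z)}-\sqrt{V(z)}\big|\le\beta\tau\quad\text{for all }z\in\R,\qquad\text{where }\beta=4C\sqrt{H_n}.
\end{equation}
Since $e_i\le16n^5$, we also have $V_\tau=V$ for $\tau\le n^{-5/2}/4$.

\emph{Step 4: complex parameters.} For complex $z$ the weights $p_j(\pm1)$ still sum to one. They define $\E_zF$ for bounded $F$, and this is an entire function of $z$ because the $\alpha_j$ are bounded. Let $y=\operatorname{Im}z$. The identity $|1\pm\sin\zeta|=\cosh(\operatorname{Im}\zeta)\pm\sin(\operatorname{Re}\zeta)$ shows that
\[
\tilde p_j(\pm1)=\frac{|p_j(\pm1)|}{\cosh(y\alpha_j)}
\]
are probabilities summing to one.

Fix the pairs $(x_j^+,x_j^-)$ and two indices $i,i'$, and let $\tilde P$ be the product of the $\tilde p_j$ on $\{-1,1\}^n$. The intersections of the cells of $\tilde W_i$ and $\tilde W_{i'}$ partition $\{-1,1\}^n$ into subcubes. On each subcube $Q$ the product $K_i^\tau K_{i'}^\tau$ is constant, and the fixed signs are those indexed by $T=\tilde W_i\cup\tilde W_{i'}$. If the product is not zero on $Q$, then $\sum_{j\in T}\alpha_j^2\le2\tau^{-2}$. The total complex weight of $Q$ then has modulus
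\[
\prod_{j\in T}|p_j(\epsilon_j)|=\tilde P(Q)\prod_{j\in T}\cosh(y\alpha_j)\le\tilde P(Q)\,e^{y^2/\tau^2}.
\]
Sum over $Q$, and integrate over the pairs and over $i,i'$. This gives $|\E_z(U^\tau)^2|\le e^{y^2/\tau^2}$. The same argument with a single index gives $|\E_zU^\tau|\le e^{y^2/(2\tau^2)}$. Hence
\begin{equation}\label{eq:strip}
|V_\tau(z)|\le2e<6\qquad\text{for }|\operatorname{Im}z|\le\tau .
\end{equation}

\emph{Step 5: conclusion.} Let $J=\lceil4\log_2n\rceil$, $f(z)=V(z/\beta)$ and $f_l(z)=V_{r_l/\beta}(z/\beta)$. Since $\beta\ge4/n$, we have $r_J/\beta\le n^{-3}/4$, so $f_J=f$. The other hypotheses of Lemma~\ref{lem:analytic} are \eqref{eq:approx} and \eqref{eq:strip}. Therefore
\[
G=\beta f'(0)\le10^4J^3\beta\sqrt{\sigma^2+4^{-J}},
\]
which implies \eqref{eq:G}.
\end{proof}

\subsection{Tail bounds and normal approximation}

The next proposition holds for general functions. For a sum of independent variables all the $w_j$ vanish. The proof of its second part is a Lindeberg argument with conditional variances, as in Bolthausen \cite{Bolthausen} and R\"ollin \cite{Rollin}.

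\begin{proposition}\label{prop:general}
Let $f:\cX^n\to\R$ be bounded and $D,\Gamma,\eta>0$. Suppose that $|f(\bx)-f(S^j_y\bx)|\le D$ for all $\bx,j,y$, and that $\sum_j\|w_j\|^2\le\Gamma^2(\Var f+\eta)$ under every product measure. Let $b=D+\Gamma\sqrt{H_n}$ and $V=\Var f(\bX)$.

(i) For $0<\lambda<1/b$,
\[
\frac{\lambda^2}2(1-\lambda b)(V+\eta)-\frac{\lambda^2\eta}2\le\ln\E e^{\lambda(f-\E f)}\le\frac{\lambda^2(V+\eta)}{2(1-\lambda b)} .
\]

(ii) With $\rho=2b+\sqrt\eta$,
\[
d_W\big(f-\E f,\sqrt V\cN\big)\le c\rho\big(1+\ln(1+V/\rho^2)\big).
\]
\end{proposition}

\begin{proof}
All three bounds are proved by induction on the number $N$ of free coordinates. In each induction step we choose a free $j$ such that $w=w_j$ satisfies
\begin{equation}\label{eq:choice}
\|w\|^2\le\Gamma^2(V+\eta)/N ,
\end{equation}
and we write $g=g_j$. Thus $|g|\le D$ and $\Var f(S^j_y\bX)=V-\|g\|^2+w(y)$.

(i) Put $\varepsilon=\lambda\Gamma\sqrt{H_n}/2$ and $q_N=1-\lambda D-\varepsilon-\varepsilon H_N/H_n$, so that $q_N\ge q_n=1-\lambda b>0$. With $\Phi=\ln\E e^{\lambda(f-\E f)}$ we claim that
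\begin{equation}\label{eq:claim}
\frac{\lambda^2q_N}2(V+\eta)-\frac{\lambda^2\eta}2\le\Phi\le\frac{\lambda^2}{2q_N}(V+\eta).
\end{equation}
For $N=0$ we have $\Phi=V=0$ and the claim holds. For $N\ge1$ let
\[
\phi(y)=\ln\E\exp\big(\lambda(f(S^j_y\bX)-\E f(\bX))\big).
\]
Then $\Phi=\ln\int e^\phi d\mu_j$, and the oscillation of $\phi$ is at most $\lambda D$.

For the upper bound let $\gamma=\lambda^2/(2q_{N-1})$ and $\psi=\phi-\gamma(V+\eta-\|g\|^2)$. By the induction hypothesis $\psi\le\lambda g+\gamma w$. So $\int\psi\,d\mu_j\le0$, and the bound on the oscillation gives $\psi\le\lambda D$ as well. For real $x$ and $0\le u<1$ one has $e^{\min\{x,u\}}\le1+x+x^2/(2(1-u))$. Using this and then the Cauchy--Schwarz inequality,
\[
\ln\int e^\psi d\mu_j\le\frac{(\lambda\|g\|+\gamma\|w\|)^2}{2(1-\lambda D)}
\le\frac{\lambda^2\|g\|^2}{2q_0}+\frac{\gamma^2\|w\|^2}{2\varepsilon}
\le\gamma\|g\|^2+\frac{\gamma^2\|w\|^2}{2\varepsilon}.
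\]
By \eqref{eq:choice} it follows that $\Phi\le\gamma(1+x)(V+\eta)$, where
\[
x=\frac{\gamma\Gamma^2}{2\varepsilon N}=\frac{\varepsilon}{q_{N-1}NH_n}=1-\frac{q_N}{q_{N-1}} .
\]
Finally $\gamma(1+x)\le\gamma/(1-x)=\lambda^2/(2q_N)$.

For the lower bound let $\gamma=\lambda^2q_{N-1}/2$. The induction hypothesis now gives
\[
\phi\ge\gamma(V+\eta-\|g\|^2)-\lambda^2\eta/2+\lambda g+\gamma w .
\]
Apply Jensen's inequality with the probability density $1+\lambda g$, and use $(1+u)\ln(1+u)\le u+u^2(1+|u|)/2$ for $|u|\le1$. This yields
\[
\ln\int e^{\lambda g+\gamma w}d\mu_j\ge\frac{\lambda^2}2(1-\lambda D)\|g\|^2-\lambda\gamma\|g\|\|w\|
\ge\frac{\lambda^2q_0}2\|g\|^2-\frac{\gamma^2\|w\|^2}{2\varepsilon}.
\]
The first term on the right is at least $\gamma\|g\|^2$. Since $\gamma\le\lambda^2/2$, the subtracted term is at most $\lambda^2\varepsilon(V+\eta)/(2NH_n)$ by \eqref{eq:choice}. This proves \eqref{eq:claim}, and $N=n$ gives (i).

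(ii) Let $v=V+\rho^2$ and $\Delta=d_W(f+\rho\cN,\ \E f+\sqrt v\cN)$. We claim that, for a universal $c_1$,
\begin{equation}\label{eq:claim2}
\Delta\le c_1\rho\big(\ln(v/\rho^2)+H_N/H_n\big).
\end{equation}
For $N=0$ both sides vanish. For $N\ge1$ regard $g$ and $\zeta=w-\|g\|^2$ as functions of $X_j$. The standard deviations of $f(S^j_y\bX)$ and $f(\bX)$ differ by at most $D$. Hence $|\sqrt{v+\zeta}-\sqrt v|\le D\le\sqrt v/2$, and $v+\zeta\ge v/4$.

For a $1$-Lipschitz $h$ put $u(x,s)=\E h(x+\sqrt s\cN)$. Then $u_s=u_{xx}/2$, and Gaussian integration by parts gives $|u_{xxx}|+|u_{xs}|\le c/s$ and $|u_{ss}|\le cs^{-3/2}$. By Taylor's formula,
\begin{align*}
\big|\E u(g,v)-u(0,v)-\tfrac12u_{xx}(0,v)\|g\|^2\big|&\le cD\|g\|^2/v,\\
\big|\E u(g,v+\zeta)-\E u(g,v)-u_s(0,v)\E\zeta\big|&\le c\|g\|\|\zeta\|/v+c\|\zeta\|^2v^{-3/2}.
\end{align*}
As $\E\zeta=-\|g\|^2$, the two main terms cancel. We also have $\|\zeta\|^2=\|w\|^2+\|g\|^4\le\Gamma^2v/N+D^2\|g\|^2$. Since $D\le\rho$ and $\Gamma\sqrt{H_n}\le\rho\le\sqrt v$, we get
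\begin{equation}\label{eq:step}
d_W\big(g+\sqrt{v+\zeta}\,\cN,\sqrt v\cN\big)\le c\Big(\frac{\rho\|g\|^2}v+\frac{\|\zeta\|^2}{\rho v}\Big)
\le c_1\rho\Big(\frac{\|g\|^2}v+\frac1{NH_n}\Big),
\end{equation}
and this fixes $c_1$. Conditioning on $X_j$ and using the induction hypothesis,
\[
d_W\big(f+\rho\cN,\ \E f+g+\sqrt{v+\zeta}\,\cN\big)\le c_1\rho\Big(\E\ln\frac{v+\zeta}{\rho^2}+\frac{H_{N-1}}{H_n}\Big).
\]
By concavity $\E\ln(v+\zeta)\le\ln v-\|g\|^2/v$, so adding \eqref{eq:step} proves \eqref{eq:claim2}. To finish, note that $d_W(f-\E f,\sqrt V\cN)\le\Delta+2\rho$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:clt}]
By Lemma~\ref{lem:cells} and Proposition~\ref{prop:key}, Proposition~\ref{prop:general} applies to $U$ and to $-U$ with
\[
D=4C,\qquad\Gamma=cC\ln^{7/2}n,\qquad\eta=n^{-2}\le C^2 .
\]
Thus $b\le cC\ln^4n$. The upper bound in (i) and the usual Chernoff argument \cite[Section 2.4]{BLM} give
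\[
\Pr\big\{U-\theta>\sqrt{2(\sigma^2+\eta)t}+bt\big\}\le e^{-t}\qquad(t>0).
\]
For $t=\ln(1/\delta)\ge1$ we have $\sqrt{2\eta t}\le\sqrt2\,Ct$, and Theorem~\ref{thm:main} follows.

The first assertion of Theorem~\ref{thm:clt} follows from (ii), since $\sigma\le1$ and $1/n\le\rho\le cC\ln^4n$. For the second, fix a real $s\ne0$ and put $\lambda=st_n/\sigma$. Then $|\lambda|b\to0$ and $\eta/\sigma^2\to0$. By (i), applied to $U$ or $-U$,
\[
t_n^{-2}\ln\E e^{\lambda(U-\theta)}\to s^2/2 .
\]
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} now shows that $(U-\theta)/(t_n\sigma)$ satisfies the large deviation principle with speed $t_n^2$ and rate function $x^2/2$. This contains the assertion.
\end{proof}

\subsection{Nearest neighbours}

We use Stone's cone argument \cite{Stone,DGL}. If $a,a'\in\R^d$ are nonzero, make an angle less than $60^\circ$ and satisfy $|a'|\le|a|$, then
\begin{equation}\label{eq:cone}
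|a-a'|^2<|a|^2+|a'|^2-|a||a'|\le|a|^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
The rule $W_i$ selects $i$ and the $k$ indices $j\ne i$ whose keys $(|z_j-z_i|,(j-i)\bmod n)$ are lexicographically smallest. For unselected $j$, the set $A_j(\bx)$ consists of the values which give $j$ a key above all the selected keys. So $W_i$ is stable.

Fix $j$ and count the $i\ne j$ with $j\in W_i(\bx)$. Suppose that $k+1$ of them have $z_i-z_j$ in the same cone. By \eqref{eq:cone}, the one farthest from $z_j$ has $k$ other points strictly closer to it than $z_j$ is, a contradiction. Among the indices with $z_i=z_j$, only the $k$ which precede $j$ in cyclic order can select $j$. As $\gamma_d\ge2$, the load is at most $(1+k+\gamma_dk)/n\le2\gamma_dk/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loo}]
The estimate $\hat L_n$ is a statistic of the kind treated in Corollary~\ref{cor:nn}. We approximate $L_n$ by another statistic with a stable design. Let $\nu$ be the law of $Z_1$, let $B(z,r)$ denote a closed ball, and put
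\[
p=\min\Big\{1,\frac{2k+16\ln n}n\Big\},\qquad B_z=\big\{u\in\R^d:\ \nu\big(B(z,|u-z|)\big)\le p\big\}.
\]
Then $B_z$ is a ball about $z$ (possibly all of $\R^d$), and $\nu(B_z)=p$ because $\nu$ has a density. Let the design be indexed by a test point $i=(z,y)$, with $\pi$ the law of $X_1$ and $W_i(\bx)=\{j:z_j\in B_z\}$. These rules are stable.

To bound the load, fix $u\in\R^d$ and one of the cones. Let $T$ be the set of $z$ such that $z-u$ is in that cone and $u\in B_z$. For each $z\in T$, inequality \eqref{eq:cone} shows that $\{z'\in T:|z'-u|\le|z-u|\}$ is contained in $B(z,|u-z|)$, which has measure at most $p$. These sets increase to $T$, so $\nu(T)\le p$. Hence the load is at most $\gamma_dp$.

We use two statistics with this design. The kernel of $L'$ indicates that $|W_i|\ge k$ and that the $k$ selected points nearest to $z$ vote against $y$. The kernel of $Q$ indicates that $|W_i|<k$. Then
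\[
0\le L_n-L'\le Q,\qquad\E Q^2\le\E Q=\Pr\{\mathrm{Bin}(n,p)<k\}\le n^{-2}.
\]
The last inequality is trivial if $p=1$. Otherwise it is Chernoff's bound $\Pr\{\mathrm{Bin}(n,p)\le np/2\}\le e^{-np/8}$.

Let $F=\hat L_n-L'$, so that $\|F\|\le\sqrt{v_n}+1/n$. The equal mixture of the two designs represents $F/2$ as a statistic with a stable design, whose load is at most $c\gamma_dk\ln n/n$. Put $t=\ln(1/\delta)\ge1$ and $b=\gamma_dk\ln^5n/n$, and apply Theorem~\ref{thm:main} to $F/2$, $-F/2$ and $Q$. With probability at least $1-3\delta$ we obtain $Q\le cbt$ and
\[
|F|\le|\E F|+\sqrt{2t\Var F}+cbt\le\sqrt{1+2t}\,\|F\|+cbt\le\sqrt{v_n(1+2t)}+cbt .
\]
Since $|\hat L_n-L_n|\le|F|+Q$, the corollary follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGMS} Y.~Alekseev, M.~G\"o\"os, et al. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.

\bibitem{Arcones} M.~A. Arcones. A Bernstein-type inequality for U-statistics and U-processes. \emph{Statistics \& Probability Letters}, 22:239--247, 1995.

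\bibitem{BIL} C.~Beck, R.~Impagliazzo and S.~Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. ECCC Report TR12-042, 2012.

\bibitem{BickelBreiman} P.~J. Bickel and L.~Breiman. Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. \emph{Annals of Probability}, 11:185--214, 1983.

\bibitem{Blom} G.~Blom. Some properties of incomplete U-statistics. \emph{Biometrika}, 63:573--580, 1976.

\bibitem{Bolthausen} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Annals of Probability}, 10:672--688, 1982.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CMH} A.~Celisse and T.~Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. arXiv:1508.04905.

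\bibitem{Chatterjee} S.~Chatterjee. A new method of normal approximation. \emph{Annals of Probability}, 36:1584--1610, 2008.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{DW} L.~Devroye and T.~J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Transactions on Information Theory}, 25:202--207, 1979.

\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20:1893--1901, 1992.

\bibitem{GMRS} B.~G\"artner, J.~Matou\v{s}ek, L.~R\"ust and P.~\v{S}kovro\v{n}. Violator spaces: structure and algorithms. \emph{Discrete Applied Mathematics}, 156:2124--2141, 2008.

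\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47:99--108, 2015.

\bibitem{Glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier}, 13:203--210, 1963.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Ke} Z.~T. Ke. Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048, 2026.

\bibitem{KongZheng} X.~Kong and W.~Zheng. Design based incomplete U-statistics. arXiv:2008.04348, 2020.

\bibitem{LSY} R.~Lachi\`eze-Rey, M.~Schulte and J.~E. Yukich. Normal approximation for stabilizing functionals. \emph{Annals of Applied Probability}, 29:931--993, 2019.

\bibitem{Maurer19} A.~Maurer. A Bernstein-type inequality for functions of bounded interaction. \emph{Bernoulli}, 25:1451--1471, 2019.

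\bibitem{Maurer22} A.~Maurer. Exponential finite sample bounds for incomplete U-statistics. arXiv:2207.03136, 2022.

\bibitem{Minsker} S.~Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842, 2022.

\bibitem{MinskerYao} S.~Minsker and S.~Yao. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056, 2026.

\bibitem{OS} R.~O'Donnell and R.~A. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM Journal on Computing}, 37:827--844, 2007.

\bibitem{Rollin} A.~R\"ollin. On quantitative bounds in the mean martingale central limit theorem. \emph{Statistics \& Probability Letters}, 138:171--176, 2018.

\bibitem{SS} O.~Schramm and J.~E. Steif. Quantitative noise sensitivity and exceptional times for percolation. \emph{Annals of Mathematics}, 171:619--672, 2010.

\bibitem{Stone} C.~J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620, 1977.

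\bibitem{Zuyev} S.~Zuyev. Stopping sets: gamma-type results and hitting properties. \emph{Advances in Applied Probability}, 31:355--366, 1999.

\bibitem{Zygmund} A.~Zygmund. \emph{Trigonometric Series}. Second edition, Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
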